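\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\bM}{{\bf M}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bS}{{\bf S}}
\newcommand{\be}{{\bf e}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tR}{\widetilde R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\begin{document}

\begin{center}
{\large A Berry--Esseen Bound and a First Correction Term for the Spectral Distribution of a Symmetrized Auto-Cross Covariance Matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Wang (2015) obtained the limiting spectral distribution (LSD) of a symmetrized auto-cross covariance matrix with independent standardized entries under Lindeberg's condition. We quantify their theorem. Let the lag be fixed, let the dimension $N$ be proportional to the sample size $T$, and let $L_N$ be the average of $\rE\min(|\ep|^2,|\ep|^4/T)$ over the entries. The Kolmogorov distance to the LSD with ratio $N/T$ is almost surely $O(\sqrt{L_N}+N^{-1}\log N)$, and it is $O(L_N+N^{-1}\log N)$ if the laws of the entries do not change with time. In the latter case, if $L_N\to0$, we prove a matching lower bound in expectation, up to $O(N^{-1}\log N)$. For i.i.d.\ entries with a regularly varying tail of index $\alpha\in(2,4)$, we find the first correction to the LSD explicitly, almost surely and uniformly on the real line.
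\end{abstract}

\section{Introduction}
In the dynamic factor model
$${\bf R}_t=\sum_{j=0}^q{\bf \Lambda}_j{\bf F}_{t-j}+\be_t,$$
an $N$-dimensional observation is driven by $k$ factors through $q$ lags and is perturbed by a noise $\be_t=(\ep_{1t},\dots,\ep_{Nt})'$. Jin et al.\ (2014) proposed to read $k$ and $q$ from the spectra of the matrices
$${\bf \Phi}_N(\tau)=\frac1{2T}\sum_{t=1}^T({\bf R}_t{\bf R}_{t+\tau}^*+{\bf R}_{t+\tau}{\bf R}_t^*).$$
This calls for a good approximation to the empirical spectral distribution (ESD) $F^{\bM_N}$ of the noise part
$$\bM_N=\frac1{2T}\sum_{t=1}^T(\be_t\be_{t+\tau}^*+\be_{t+\tau}\be_t^*).$$
At lag zero the limit is the Mar\v{c}enko--Pastur (MP) law. For $\tau\ge1$ it was found by Jin et al.\ (2014) under bounded $(2+\delta)$-th moments, and their assumption was then relaxed as follows.

\begin{thm}[Bai and Wang, 2015]\label{BW} Assume:
\begin{itemize}
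\item[(a)] the $\ep_{it}$ are independent complex variables with $\rE\ep_{it}=0$ and $\rE|\ep_{it}|^2=1$;
\item[(b)] the lag $\tau\ge1$ is fixed and $c_N=N/T\to c\in(0,\infty)$;
\item[(c)] $(NT)^{-1}\sum_{i,t}\rE|\ep_{it}|^2I(|\ep_{it}|\ge\eta\sqrt T)\to0$ for every $\eta>0$.
\end{itemize}
Then $F^{\bM_N}$ converges weakly, almost surely, to a symmetric compactly supported distribution $F_c$ whose Stieltjes transform $m=m_c(z)$ satisfies $(1-c^2m^2)(c+czm-1)^2=1$. The only possible atom of $F_c$ is at the origin and has mass $(1-1/c)_+$.
\end{thm}

Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) extended the existence of the limit to linear processes. Much less is known about the error
$$\Delta_N=\sup_x|F^{\bM_N}(x)-F_{c_N}(x)|.$$
The only published rate that we know is $N^{-1/104}$. It is an intermediate step in Wang et al.\ (2015), where $c\ne1$ and the entries have been truncated to be bounded. For the MP law, G\"otze and Tikhomirov (2011) obtained $N^{-1}$ times a power of $\log N$ under sub-exponential tails. The local laws of Knowles and Yin (2017) and of Ma and Misiakiewicz (2026) treat positive definite population matrices on regular spectral domains, with moments of all orders. For $\bM_N$ the corresponding matrix is indefinite, the limiting density is unbounded if $c=1$, and an atom lies inside the bulk if $c>1$.

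The purpose of this paper is to estimate $\Delta_N$ for every $c$, with no moment beyond the second. Put
$$\lambda_{it}=\rE\min\Big(|\ep_{it}|^2,\frac{|\ep_{it}|^4}T\Big),\qquad
L_N=\frac1{NT}\sum_{i\le N}\sum_{t\le T}\lambda_{it},\qquad L_N^*=\frac1N\sum_{i\le N}\max_{t\le T}\lambda_{it}.$$
Condition (c) says exactly that $L_N\to0$. We call the noise \emph{stationary} if the law of $\ep_{it}$ does not depend on $t$; it may still depend on $i$ and $N$. In that case $L_N^*=L_N$.

\begin{thm}\label{upper}
Assume (a), $1\le\tau\le T$ and $c_0\le c_N\le1/c_0$ for some $c_0>0$. Let
$$r_N=\min\big(L_N^*,\sqrt{L_N}\big)+\frac{\tau+\log T}T.$$
There is a constant $C$, depending only on $c_0$, such that
$$\rP(\Delta_N>Cr)\le e^{-Tr}\qquad\text{for all }r\ge r_N.$$
In particular, $\rE\Delta_N=O(r_N)$, and $\Delta_N=O(r_N)$ almost surely.
\end{thm}

\begin{thm}\label{lower}
Assume (a)--(c) and that the noise is stationary. There is a constant $C$, depending only on $c$, such that for all large $N$
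$$\frac{L_N}C-\frac{C\log T}T\le\sup_x|\rE F^{\bM_N}(x)-F_{c_N}(x)|\le\rE\Delta_N\le CL_N+\frac{C\log T}T.$$
\end{thm}

For regularly varying tails we identify the error itself. For $x\ge0$ let
$$\theta_c(x)=\lim_{z\to x,\ \Im z>0}\big(1+zm_c(z)\big).$$
By Lemma \ref{compact} below, the limit exists and is continuous in $x$. It satisfies $\Im\theta_c\ge0$, and its powers are taken with $\arg\theta_c\in[0,\pi]$.

\begin{thm}\label{edge}
Assume (a) and (b). Assume also that the $\ep_{it}$ are copies of a fixed variable $\ep$, and that $\rP(|\ep|>u)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$. Put $p_T=T\,\rP(|\ep|>\sqrt T)$. Then, almost surely,
$$\sup_{x\in\mathbb R}\Big|\frac{F^{\bM_N}(x)-F_{c_N}(x)}{p_T}-D(x)\Big|\to0,\qquad
D(x)=-\operatorname{sgn}(x)\,\frac{\Im\big[\theta_c(|x|)^{\alpha/2}\big]}{\sin(\pi\alpha/2)}.$$
Consequently $\Delta_N/p_T\to\max_x|D(x)|\in(0,\infty)$ almost surely.
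\end{thm}

\begin{remark}
Theorem \ref{upper} contains Theorem \ref{BW}. Under bounded $(2+\delta)$-th moments, $0<\delta\le2$, and with $\tau$ fixed, it gives $\Delta_N=O(N^{-\delta/2}+N^{-1}\log N)$. Theorem \ref{edge} shows that the exponent $\delta/2$ cannot be increased when $\delta<2$. A lower bound of order $1/N$ always holds, because $NF^{\bM_N}$ is integer valued. We do not prove that the logarithm is needed, nor that $\sqrt{L_N}$ is sharp for non-stationary noise.
\end{remark}

\begin{remark}
The rank of ${\bf \Phi}_N(\tau)-\bM_N$ is at most $2k(q+1)$. Hence the three theorems carry over to ${\bf \Phi}_N(\tau)$ with an additional error of at most $2k(q+1)/N$.
\end{remark}

The proofs use the law of inertia to pass to a sum of independent rank-one matrices. We add these one at a time while the spectral parameter moves along a characteristic. Characteristics go back to Mar\v{c}enko and Pastur (1967), and were used for local laws by von Soosten and Warzel (2019) and Ma and Misiakiewicz (2026), among others. Shifting the parameter after each rank-one update is the device of Batson, Spielman and Srivastava (2012). The form of our statements follows the theory of sums of independent variables in Hall (1982). The lower bound is related to the convexity argument of Yaskov (2015) for the necessity of Lindeberg's condition in the MP theorem. Powers $\alpha/2$ of Stieltjes transforms are familiar from heavy-tailed Wigner matrices (Ben Arous and Guionnet, 2008; Benaych-Georges and Maltsev, 2016).

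\section{Notation}
From now on $n=T$. The operator, Frobenius and Schatten norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. For functions, $\|\cdot\|$ is the supremum norm. $\Log$ is the principal logarithm, and the constant $C$ may change from line to line. We often use the rank inequality: the ESDs of two Hermitian matrices of order $N$ differ by at most $N^{-1}$ times the rank of their difference (Bai and Silverstein, 2010, Theorem A.43).

Let $\bX=n^{-1/2}(\be_1,\dots,\be_n)$ have rows $x_1^*,\dots,x_N^*$, and let $\bS$ be the cyclic shift on $\mathbb C^n$. The eigenvalues of $(\bS^\tau+\bS^{-\tau})/2$ are the cosines of equally spaced angles, each angle repeated $\gcd(\tau,n)$ times. Replace the zero eigenvalues, of which there are at most $2\tau$, by $1$. This gives an invertible Hermitian circulant matrix $\bC$ with $\|\bC\|\le1$ and
\begin{equation}\label{circ}
\rank(\bM_N-\bX\bC\bX^*)\le4\tau,\qquad\|F^{\bC}-H\|\le3\tau/n,
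\end{equation}
where $H$ is the arcsine law on $[-1,1]$.

We need the Gaussian case of the theorem of Silverstein and Bai (1995). Let $X$ be $N\times n$ with i.i.d.\ centered complex Gaussian entries of variance $1/n$, and let $N/n\to y>0$. Let the non-random Hermitian matrices $B$ and $C'$ have compactly supported LSDs $\mu$ and $H'$. Then $B+X^*X$ and $XC'X^*$ almost surely have compactly supported LSDs $G_{y,\mu}$ and $F_{y,H'}$. Their Stieltjes transforms $s$ and $m$ are the unique solutions in $\mathbb C^+$ of
\begin{equation}\label{SB}
s=\int\frac{d\mu(x)}{x-w}\quad\Big(w=z-\frac y{1+s}\Big),\qquad\qquad z=-\frac1m+\int\frac{t\,dH'(t)}{1+ytm}.
\end{equation}
Bai and Wang (2015) showed that $F_c=F_{c,H}$.

\section{Some Useful Lemmas}

\begin{lemma}\label{det}
Let $G=G_{y,\mu}$ and $z\in\mathbb C^+$, let $s,w$ be as in (\ref{SB}), and put $g=1/(1+s)$.
\begin{itemize}
\item[(i)] $y|g|^2\int|x-w|^{-2}d\mu<1$.
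\item[(ii)] $\int\Log(x-z)\,dG=\int\Log(x-w)\,d\mu+y\Log(1+s)+s(w-z)$. If $\mu$ and $y$ depend affinely on a parameter, this expression may be differentiated in the parameter as if $s$ and $w$ were constant.
\item[(iii)] If the support of $\mu$ is at distance $d>0$ from $0$, then $|s(i\eta)|\le1+4(1+y)/d$ for all $\eta>0$. In particular, $G$ has no atom at $0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\Im s=\Im w\int|x-w|^{-2}d\mu$ and $\Im w=\Im z+y|g|^2\Im s$. By (i) and the implicit function theorem, $s$ is smooth in the parameter. The right side in (ii) is stationary in $(s,w)$ by (\ref{SB}). This gives the rule of differentiation, and shows that both sides have $z$-derivative $-s$. Their difference tends to $0$ as $z\to i\infty$, which proves (ii). The bound in (iii) is clear if $\eta\ge d/4$ or $|1+s|\le4y/d$. Otherwise $|w|\le d/2$, and so $|s|\le2/d$.
\end{proof}

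\begin{lemma}\label{compare}
$\|F_{y,H'}-F_{y,H''}\|\le\|H'-H''\|/y$ and $\|F_y-F_{y'}\|\le|y-y'|/\max(y,y')$.
\end{lemma}
\begin{proof}
Let $C'$ and $C''$ be diagonal, with the $(j/n)$-quantiles of $H'$ and $H''$ as entries, and let $\ell=\lceil n\|H'-H''\|\rceil$. After a cyclic shift of the entries of $C''$, the matrix $C'-C''$ has at most $\ell$ positive entries. Hence $F^{XC''X^*}\le F^{XC'X^*}+\ell/N$. Let $n\to\infty$ with $X$ Gaussian, and then exchange the roles of $H'$ and $H''$. The second bound follows in the same way from interlacing for principal submatrices.
\end{proof}

\begin{lemma}\label{phase}
Let $B$ be Hermitian, let $w\in\mathbb C^+$, and let $\zeta_j$ be the eigenvalues of $Z=I+V(B-w)^{-1}V^*$. Then $\Im Z\ge0$, $\arg\zeta_j\in[0,\pi)$, and
$$\tr\Log(B+V^*V-w)-\tr\Log(B-w)=\sum_j\Log\zeta_j.$$
\end{lemma}
\begin{proof}
Clearly $\Im Z\ge0$. For $0\le r\le1$ we have $\det(B+rV^*V-w)=\det(B-w)\prod_j(1+r(\zeta_j-1))$, and this never vanishes. The claims follow by continuity in $r$.
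\end{proof}

\begin{lemma}\label{trunc}
Let $\rE\ep=0$, $\rE|\ep|^2=1$, $\lambda=\rE\min(|\ep|^2,|\ep|^4/n)$ and $b\ge2$. On an enlarged probability space there is a variable $\ep'$ with $\rE\ep'=0$, $\rE|\ep'|^2=1$, $|\ep'|^2\le2b^2n$ and
$$\rP(\ep'\ne\ep)\le\frac{2\lambda}{b^2n},\qquad\rE|\ep'|^4\le5b^2n\lambda,\qquad\rE\min(|\ep'|^2,|\ep'|^4/n)\ge\frac\lambda2.$$
\end{lemma}
\begin{proof}
Let $\Omega$ be the union of $\{|\ep|>b\sqrt n\}$ and an independent event of probability $p_0=\lambda/(b^2n)$. Then $p=\rP(\Omega)\in[p_0,2p_0]$ and $v=\rE|\ep|^2I_\Omega\le2\lambda$. Put $\ep'=\ep$ off $\Omega$. On $\Omega$, with $a=\rE(\ep\mid\Omega)$, $\arg0=0$ and an independent fair sign, put
$$\ep'=a\pm ie^{i\arg a}\sqrt{v/p-|a|^2}.$$
The mean and the variance are preserved, and $|\ep'|^2=v/p\le2b^2n$ on $\Omega$. Thus $\rE|\ep'|^4\le b^2n\lambda+2b^2nv\le5b^2n\lambda$. If $v\le\lambda/2$, the complement of $\Omega$ contributes at least $\lambda/2$ to the last expectation in the lemma. Otherwise $v/p\ge b^2n/4\ge n$, and $\Omega$ contributes $v>\lambda/2$.
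\end{proof}

The last two lemmas of this section are standard.

\begin{lemma}\label{mart}
Let $W_0=0,W_1,\dots,W_N$ and $f_k\ge0$ be real adapted sequences with $\sum_kf_k\le f$ for a constant $f$. Suppose that, for a constant $b\ge1$,
$$|W_{k+1}-\rE_kW_{k+1}|\le b,\qquad\rE_kW_{k+1}\le W_k+f_k,\qquad\Var_k(W_{k+1})\le f_k.$$
Then $\rP(W_N\ge3f)\le e^{-f/b}$.
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $u\le1$, the sequence $\exp\{(W_k-2\sum_{j<k}f_j)/b\}$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{grid}
Let $F$ be a random distribution function and $G$ a non-random one. If $\rP(|F(x)-G(x)|>\epsilon)\le p$ on a dense set of $x$, then $\rP(\|F-G\|>2\epsilon)\le2p/\epsilon$. Left limits may replace values in the hypothesis.
\end{lemma}
\begin{proof}
By Fatou's lemma the hypothesis holds at every $x$, both for values and for left limits. Apply it at the $j\epsilon$-quantiles of $G$, $1\le j<1/\epsilon$, and use monotonicity between them.
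\end{proof}

\section{Counting the Eigenvalues of a Sum of Rank-One Matrices}
All constants in this section are absolute.

\begin{thm}\label{key}
Let $B$ be a non-random invertible Hermitian matrix of order $n$. Let $x_1,\dots,x_N\in\mathbb C^n$ have mutually independent centered entries of variance $1/n$. Put $\kappa_{kt}=\rE|x_{kt}|^4$ and
$$\Lambda=\min\Big\{\frac nN\sum_k\max_t\kappa_{kt},\ \Big(\frac1N\sum_{k,t}\kappa_{kt}\Big)^{1/2}\Big\}.$$
Let $A=B+\sum_kx_kx_k^*$ and $G=G_{N/n,F^B}$. There are constants $C_0$ and $C$ such that, for $K\ge C_0(n\Lambda+\log(N+1))$,
$$\rP\big(n|F^A(0)-G(0)|>CK\big)\le4e^{-K/C}.$$
\end{thm}

\begin{proof}
We may assume that $2\le K<n$.

\emph{Step 1: the path.} Let $s(\cdot)$ be the Stieltjes transform of $G$. By Lemma \ref{det}(iii), $\eta\Im s(i\eta)$ runs from $0$ to $1$ as $\eta$ runs over $(0,\infty)$. Fix $\eta$ with $n\eta\Im s(i\eta)=K$, and put $s=s(i\eta)$, $g=1/(1+s)$ and $\rho=|g|\Im s\in(0,1]$. For $0\le k\le N$ define
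$$z_k=i\eta-\frac{(N-k)g}n,\qquad u_k=N-k+\frac K{\rho^2},\qquad\eta_k=\Im z_k=\frac{|g|\rho u_k}n.$$
Then $\rho^2u_k\ge K$ and $\eta_{k+1}/\eta_k=1-1/u_k$. Comparison with integrals gives
\begin{equation}\label{sums}
\sum_{k<N}\frac1{u_k}\le\log(N+1),\qquad\sum_{k<N}\frac1{(\rho u_k)^2}\le\frac1K,\qquad\sum_{k<N}\frac1{\rho u_k^{3/2}}\le\frac2{\sqrt K}.
\end{equation}
Let $A_k=B+\sum_{j\le k}x_jx_j^*$ and $R_k=(A_k-z_k)^{-1}$. By (\ref{SB}), $\tr R_0=ns$. We follow three processes that start at zero:
\begin{align*}
Y_k&=\eta_k\tr(R_k-R_0),\\
Q_k&=\|d_k\|^2,\quad\text{where }d_k=\eta_k\diag(R_k-R_0)\in\mathbb C^n,\\
Z_k&=\Im\big\{\tr\Log(A_k-z_k)-\tr\Log(B-z_0)-k(\Log(1+s)-gs)\big\}.
\end{align*}
Let $\epsilon\in(0,1)$ be a constant to be chosen in Step 4; the constants in Steps 2 and 3 do not depend on it. Let $\nu$ be the first $k$ with $|Y_k|>\epsilon K$ or $Q_k>K$, and put $\nu=N$ if there is none.

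\emph{Step 2: one update.} Condition on $x_1,\dots,x_k$ and suppose that $k<\nu$. Write $x=x_{k+1}$, $\kappa_t=\kappa_{k+1,t}$, $u=u_k$, $Y=Y_k$, $R=R_k$, $\eta'=\eta_{k+1}$ and $\tR=(A_k-z_{k+1})^{-1}$. Errors will be measured by
$$e_k=\frac1u+\frac{|Y|^2}{(\rho u)^2}+|g|^2\sum_t\kappa_t|\tR_{tt}|^2.$$
The identity $\eta_k\|R\|_F^2=\Im\tr R$ gives
\begin{equation}\label{ward}
\frac{|g|^2}{n^2}\|R\|_F^2=\frac1u+\frac{\Im Y}{(\rho u)^2}\le\frac2u.
\end{equation}
Since $\tR-R=(g/n)R\tR$ and $\|gR/n\|\le1/(\rho u)\le1/2$, it follows that
\begin{equation}\label{h}
h:=\frac{|g|^2}{n^2}\|\tR\|_F^2\le\frac1u+\frac C{\rho u^2}+\frac{C|Y|}{(\rho u)^2}\le\frac Cu.
\end{equation}
Put
$$\omega=g(x^*\tR x-s),\qquad U=\eta'g\tR xx^*\tR,\qquad\bar U=\rE U=\frac{\eta'g}n\tR^2,\qquad P=\frac U{1+\omega}.$$
As $1+\omega=g(1+x^*\tR x)$, the Sherman--Morrison formula gives
$$\Xi:=\eta'(R_{k+1}-R_k)=\bar U-P-\eta'(g/n)^2R\tR^2.$$
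The last term is non-random and has trace norm at most $h$. Because $\tR$ is normal,
\begin{equation}\label{norms}
\|P\|_1=\frac{\Im(x^*\tR x)}{|1+x^*\tR x|}\le1,\qquad\|\bar U\|_1\le\rho uh\le C,\qquad\|\bar U\|_F\le\sqrt h.
\end{equation}
Moreover,
\begin{equation}\label{mean}
\rE\omega=\frac gn\tr R-gs+\frac{g^2}{n^2}\tr R\tR,\qquad|\rE\omega|\le\frac{|Y|}{\rho u}+\frac Cu.
\end{equation}
For any non-random matrix $J$, expanding the square gives
\begin{equation}\label{quad}
\Var(x^*Jx)\le\frac2{n^2}\|J\|_F^2+\sum_t\kappa_t|J_{tt}|^2.
\end{equation}
Hence $\rE|\omega|^2\le Ce_k$.

The $t$-th row and the $t$-th column of $\tR$ both have squared norm $\Im\tR_{tt}/\eta'$. If $\|J\|\le1$, we therefore have $|(\eta'\tR J\tR)_{tt}|\le|\tR_{tt}|$, and also $\|\eta'\tR J\tR\|_F\le\|\tR\|_F$. So (\ref{quad}) gives $\Var(\tr JU)\le Ce_k$. Let $J_j$ be the projection on the $j$-th coordinate. In the same way,
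$$\sum_j\|\eta'\tR J_j\tR\|_F^2=\sum_j(\Im\tR_{jj})^2\le\|\tR\|_F^2,\qquad
\sum_j|(\eta'\tR J_j\tR)_{tt}|^2\le\Big(\eta'\sum_j|\tR_{tj}\tR_{jt}|\Big)^2\le|\tR_{tt}|^2,$$
so that $\sum_j\Var(U_{jj})\le Ce_k$. Next, $P=U-\omega P$ yields the exact identities
$$P-\bar U=(U-\bar U)-\omega P,\qquad\bar U-\rE P=(\rE\omega)\bar U+\rE[\omega(U-\bar U)]-\rE[\omega^2P].$$
Use $\|P\|_1\le1$, the Cauchy--Schwarz inequality and the duality between the trace norm and the operator norm. For $\|J\|\le1$ we obtain
\begin{equation}\label{onestep}
\|\Xi\|_1\le C,\qquad\|\rE\Xi-(\rE\omega)\bar U\|_1\le Ce_k,\qquad\Var(\tr J\Xi)+\sum_j\Var(\Xi_{jj})\le Ce_k.
\end{equation}

\emph{Step 3: the three drifts.} We have $Y_{k+1}=(1-1/u)Y+\tr\Xi$. By (\ref{h})--(\ref{mean}) and $|Y|\le K\le\rho u$,
$$|\rE\omega|\,|\tr\bar U|\le|Y|h+C/u\le|Y|/u+Ce_k.$$
The term $|Y|/u$ is cancelled by the factor $1-1/u$, so $|\rE Y_{k+1}|\le|Y|+Ce_k$. The function $\sqrt{1+|Y|^2}$ increases with $|Y|$, and its gradient and Hessian are bounded by $1$. By (\ref{onestep}), $W_k=\sqrt{1+|Y_k|^2}-1$ thus satisfies the three conditions of Lemma \ref{mart} with $b=C$ and $f_k=Ce_k$.

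Similarly $d_{k+1}=(1-1/u)d_k+\diag\Xi$. The vector $\bar d=\rE d_{k+1}$ has entries of modulus at most $2$, and $\|\bar d\|\le C\sqrt K$. By (\ref{norms}), (\ref{mean}), (\ref{onestep}) and $K\le u$,
$$\|\bar d\|^2\le Q_k+2|\langle\bar d,\diag\rE\Xi\rangle|\le Q_k+Ce_k+C\sqrt{Kh}\,|\rE\omega|\le Q_k+C(e_k+e_k'),$$
where $e_k'=\sqrt K|Y|/(\rho u^{3/2})$. With $\delta=\diag(\Xi-\rE\Xi)$ we have
$$Q_{k+1}-\|\bar d\|^2=2\Re\langle\bar d,\delta\rangle+\|\delta\|^2.$$
By (\ref{onestep}), this variable is bounded by $C$, and its mean and second moment are at most $Ce_k$. So $Q_k$ satisfies the three conditions with $f_k=C(e_k+e_k')$.

Finally, the passage from $z_k$ to $z_{k+1}$ adds $\tr\Log(I-gR/n)$ to $\tr\Log(A_k-z_k)$. By (\ref{ward}) this equals $-(g/n)\tr R+O(1/u)$. Lemma \ref{phase} and (\ref{mean}) then give
$$Z_{k+1}-Z_k=\arg(1+\omega)-\Im\rE\omega+O(1/u).$$
Here the remainder is non-random, and $\arg(1+\omega)=\arg(1+x^*\tR x)-\arg(1+s)$ lies in $(-\pi,\pi)$. Since $|\arg(1+\omega)|\le C|\omega|$ and $|\arg(1+\omega)-\Im\omega|\le C|\omega|^2$, both $Z_k$ and $-Z_k$ satisfy the three conditions with $f_k=Ce_k$.

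\emph{Step 4: summation.} We claim that the last terms of the $e_k$, $k<\nu$, add up to at most $Cn\Lambda$ if the $x_k$ are suitably ordered. The order does not affect $A$.

Suppose that the first expression gives the minimum in $\Lambda$. Order the vectors so that $a_k=n\max_t\kappa_{kt}$ is non-increasing. We have
$$\|\diag\tR\|\le\|R_0\|_F+\frac{\sqrt K}{\eta_k}+\|\tR-R\|_F\le\|R_0\|_F+\frac{C\sqrt K}{\eta_k},$$
and $|g|^2\|R_0\|_F^2=n^2/u_0\le n^2/N$ by (\ref{ward}). The last term of $e_k$ is therefore at most
$$Cna_{k+1}\Big(\frac1N+\frac K{(\rho u_k)^2}\Big).$$
The bracket increases with $k$, so Chebyshev's sum inequality and (\ref{sums}) prove the claim. In the other case, order the vectors so that $b_k=\sum_t\kappa_{kt}$ is non-increasing. Since $|\tR_{tt}|\le1/\eta'$, the term is at most $Cb_{k+1}n^2/(\rho u_k)^2$. The sum is then at most $Cn^2\Lambda^2/K\le Cn\Lambda$.

By (\ref{sums}) it follows that, if $C_0$ is large in terms of $\epsilon$,
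$$\sum_{k<\nu}e_k\le\log(N+1)+\epsilon^2K+Cn\Lambda\le2\epsilon^2K,\qquad\sum_{k<\nu}e_k'\le2\epsilon K.$$
Apply Lemma \ref{mart} to $W$, $Q$, $Z$ and $-Z$ stopped at $\nu$. There is a constant $C_1$, independent of $\epsilon$, such that with probability at least $1-4e^{-\epsilon^2K/C_1}$,
$$|Y_\nu|\le1+C_1\epsilon^2K,\qquad Q_\nu\le C_1\epsilon K,\qquad|Z_\nu|\le C_1K.$$
Take $\epsilon=1/(2C_1)$, and then $C_0$ large. On this event neither stopping condition holds at $\nu$. Hence $\nu=N$ and $|Y_N|+|Z_N|\le CK$.

\emph{Step 5: counting.} We use a form of the inequality of Pleijel (1963). For a distribution function $F$ with Stieltjes transform $m_F$,
$$\Big|F(0)+\frac1\pi\int\arg(x-i\eta)\,dF+\frac\eta\pi\Re m_F(i\eta)\Big|\le C\eta\Im m_F(i\eta).$$
It follows by integration from $|\arctan(1/t)-t/(1+t^2)|\le C/(1+t^2)$, $t>0$. Apply it to $F^A$ and to $G$. Lemma \ref{det}(ii) gives $Z_N=n\int\arg(x-i\eta)\,d(F^A-G)$. Also $Y_N=n\eta(m_{F^A}(i\eta)-s)$ and $n\eta\Im s=K$. Thus
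$$n|F^A(0)-G(0)|\le C(|Z_N|+|Y_N|+K)\le CK.\qedhere$$
\end{proof}

\section{Derivation of the Upper Bound}
We prove Theorem \ref{upper}. For $E>0$ put $B=-E\bC^{-1}$. Count the negative eigenvalues of
$$\begin{pmatrix}EI_N&\bX\\ \bX^*&\bC^{-1}\end{pmatrix}$$
by means of each of its two Schur complements, $E-\bX\bC\bX^*$ and $-(B+\bX^*\bX)/E$. If $n_+$ is the number of positive eigenvalues of $\bC$, the law of inertia gives
\begin{equation}\label{inertia}
NF^{\bX\bC\bX^*}(E)=N-n_++nF^{B+\bX^*\bX}(0).
\end{equation}
Apply the same identity to $\bC\otimes I_\ell$ and a Gaussian matrix of size $\ell N\times\ell n$, and let $\ell\to\infty$. By Lemma \ref{det}(iii), at every continuity point $E>0$ of $F_{c_N,F^{\bC}}$,
\begin{equation}\label{inertia2}
NF_{c_N,F^{\bC}}(E)=N-n_++nG_{c_N,F^B}(0).
\end{equation}

Let $r\ge r_N$, and note that $nr\ge1+\log n$ and $r\ge L_N$. Modify the entries independently by Lemma \ref{trunc} with $b=2$. The number of changed entries is a sum of independent indicators with mean at most $NL_N$. By Chernoff's bound it is at most $Cnr$, except with probability $e^{-nr}/2$. Each change alters $\bX\bC\bX^*$ by a matrix of rank at most two.

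For the modified matrix $\bX'$ we have $\Lambda\le20\min(L_N^*,\sqrt{L_N})$. So Theorem \ref{key} applies with $K=C_2nr$ if $C_2$ is large. By (\ref{inertia}) and (\ref{inertia2}),
$$\rP\big(|F^{\bX'\bC\bX'^*}(E)-F_{c_N,F^{\bC}}(E)|>CK/N\big)\le4e^{-K/C}$$
for a dense set of $E>0$. Replacing $\bC$ by $-\bC$ gives the same bound for left limits at a dense set of $E<0$. By Lemma \ref{grid}, the supremum over $E$ is at most $2CK/N$ except with probability $8Ne^{-K/C}$. This is at most $e^{-nr}/2$ for large $C_2$. Finally, by (\ref{circ}) and Lemma \ref{compare}, returning to $\bM_N$ and $F_{c_N}$ costs at most $C\tau/n$.

This proves the tail bound. The bound on $\rE\Delta_N$ follows by integration, and the almost sure bound follows from the Borel--Cantelli lemma with $r=2r_N$. \qed

\section{Derivation of the Lower Bound}
Only the first inequality of Theorem \ref{lower} remains to be proved. Write $\lambda_k=\lambda_{kt}$. Fix $b\ge2$, and in this section let $\bX$ be the matrix modified by Lemma \ref{trunc}, so that $\rE|x_{kt}|^4\le5b^2\lambda_k/n$. The symbols $O$ and $o$ may depend on $b$ and $c$, but are uniform in $k$. Let $\widehat{\bX}$ be independent of $\bX$, with rows $\hat x_k^*$ and i.i.d.\ symmetric entries $\pm n^{-1/2}$. We exchange the rows one at a time.

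For any matrix $X$ with $n$ columns,
$$\det(I+iX\bC X^*)=\det(i\bC)\det(X^*X-i\bC^{-1}).$$
Hence appending a row $x^*$ multiplies this determinant by $1+x^*J(X)x$, where
\begin{equation}\label{J}
J(X)=(X^*X-i\bC^{-1})^{-1}=i\bC+\bC X^*(I+iX\bC X^*)^{-1}X\bC.
\end{equation}
The first expression shows that $\Re(x^*J(X)x)\ge0$. Let $X_k$ have the rows $x_j^*$ for $j<k$ and $\hat x_j^*$ for $j>k$, and put $J_k=J(X_k)$. Define $\gamma>0$ by $(1+\gamma)^{-1}=\int(1+x^2)^{-1}dF_c$.

\begin{lemma}\label{diagJ}
$\rE\|J_k\|_4^4=O(n)$ and $\rE\sum_t|(J_k)_{tt}-\gamma|^2=o(n)$.
\end{lemma}
\begin{proof}
The entries of $X_k$ are centered, and each of their absolute moments of order at least two is $O(1/n)$. A closed walk with $\ell$ distinct edges has at most $\ell+1$ vertices, so $\rE\tr(X_k^*X_k)^4=O(n)$. The first claim follows from (\ref{J}) and H\"older's inequality. It holds also for the matrix $J^{(j)}$ obtained when the row $v_j^*$ with index $j$ is deleted from $X_k$.

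Take any sequence $k=k_N$ and write $J=J_k$. We have
$$J^{(j)}-J=\frac{J^{(j)}v_jv_j^*J^{(j)}}{1+v_j^*J^{(j)}v_j},$$
and the denominator has modulus at least $1$. Also $\rE|a^*v_j|^4=O(n^{-2}+\lambda_j/n)\|a\|^4$ for non-random $a$. The Efron--Stein inequality gives
$$\sum_t\Var(J_{tt})\le\sum_jO(n^{-2}+\lambda_j/n)\,\rE\|J^{(j)}\|_4^4=O(1+NL_N)=o(n).$$
Since the noise is stationary and $\bC$ is circulant, $\gamma_N=\rE J_{tt}$ does not depend on $t$. It remains to show that $\gamma_N\to\gamma$.

By (\ref{quad}), $\rE|v_j^*J^{(j)}v_j-n^{-1}\tr J^{(j)}|^2=O(1/n+\lambda_j)$. Moreover $\rE|\tr J^{(j)}-\tr J|=O(1)$ and $\rE|n^{-1}\tr J-\gamma_N|\to0$. The diagonal entries of $(I+iX_k\bC X_k^*)^{-1}$ are the numbers $1/(1+v_j^*J^{(j)}v_j)$, and $q\mapsto1/(1+q)$ is Lipschitz on $\Re q\ge0$. Therefore
$$\frac1{1+\gamma_N}=\rE\int\frac{dF^{X_k\bC X_k^*}(x)}{1+ix}+o(1)\to\frac1{1+\gamma},$$
by Theorem \ref{upper}, (\ref{circ}), Lemma \ref{compare} and the symmetry of $F_c$.
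\end{proof}

For $\Re q\ge0$ and $\Re\mu\ge0$, Taylor's formula gives
$$\psi(q,\mu):=\log\Big|\frac{1+q}{1+\mu}\Big|-\Re\frac{q-\mu}{1+\mu}=-\Re\Big[(q-\mu)^2\int_0^1\frac{(1-r)\,dr}{(1+\mu+r(q-\mu))^2}\Big].$$
The integral is a bounded Lipschitz function of $(q,\mu)$. Let $\mu=n^{-1}\tr J_k$. Replacing $\hat x_k$ by $x_k$ changes the expected logarithm of the modulus of the determinant by
$$\rE\psi(x_k^*J_kx_k,\mu)-\rE\psi(\hat x_k^*J_k\hat x_k,\mu).$$
The second term is $O(1/n)$ by (\ref{quad}). For the first, write $x_k^*J_kx_k-\mu=\gamma w+\zeta$ with $w=\|x_k\|^2-1$. Applying (\ref{quad}) to $J_k-\gamma I$ and using Lemma \ref{diagJ}, we get $\rE|\zeta|^2=O(1/n)+o(\lambda_k)$. As $w$ is a sum of bounded independent centered variables, $\rE w^2+\rE w^4=O(\lambda_k)$. Also $w$ is independent of $\mu$, and $\rE|\mu-\gamma|=o(1)$. Hence
\begin{align*}
\rE|\psi(x_k^*J_kx_k,\mu)-\psi(\gamma+\gamma w,\gamma)|&\le C\,\rE\big(|\zeta|^2+|w\zeta|+w^2|\zeta|+w^2|\mu-\gamma|\big)\\
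&=o(\lambda_k)+O(n^{-1}\log n),
\end{align*}
where we used $\sqrt{\lambda_k/n}\le\lambda_k/\log n+n^{-1}\log n$.

Let $\gamma'=\gamma/(1+\gamma)$. There is $c_1>0$, depending only on $c$, such that for $w\ge-1$,
$$\psi(\gamma+\gamma w,\gamma)=\log(1+\gamma'w)-\gamma'w\le-c_1(e^{-w}-1+w).$$
Indeed, both sides are negative for $w\ne0$, quadratic at $0$ and linear at infinity. Now $e^{-u}\ge1-u+\min(u,u^2)/3$ for $u\ge0$, so Lemma \ref{trunc} gives $\rE e^{1/n-|x_{kt}|^2}\ge1-n^{-2}+\lambda_k/(6n)$. Multiplying over $t$ yields $\rE(e^{-w}-1+w)\ge\lambda_k/6-1/n$. Put $f(x)=\frac12\log(1+x^2)$ and sum over $k$. We find
\begin{equation}\label{gap}
\rE\int f\,dF^{\bX\bC\bX^*}\le\rE\int f\,dF^{\widehat{\bX}\bC\widehat{\bX}^*}-\Big(\frac{c_1}6-o(1)\Big)L_N+O\Big(\frac{\log n}n\Big).
\end{equation}

Choose $a$, depending only on $c$, such that for large $N$ the law $F_{c_N}$ is supported in $[-a,a]$ and $\rP(\|\widehat{\bX}\|^2>a)\le e^{-n}$. The latter is the usual net bound for a matrix of signs. Let $f_0=\min(f,f(a))$, a function of total variation $2f(a)$. Since $\|\widehat{\bX}\|^2\le N$ always, Theorem \ref{upper} shows that the first term on the right of (\ref{gap}) is $\int f_0\,dF_{c_N}+O(n^{-1}\log n)$. On the left we use $f\ge f_0$. Integration by parts gives
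$$2f(a)\,\|\rE F^{\bX\bC\bX^*}-F_{c_N}\|\ge(c_1/6-o(1))L_N-O(n^{-1}\log n).$$
By Lemma \ref{trunc} and (\ref{circ}), $\|\rE F^{\bX\bC\bX^*}-\rE F^{\bM_N}\|\le4L_N/b^2+4\tau/N$. Neither $c_1$ nor $a$ depends on $b$, so a sufficiently large $b=b(c)$ proves Theorem \ref{lower}. \qed

\section{Derivation of the Correction Term}
For Theorem \ref{edge} we need an error smaller than the one in Theorem \ref{upper}. Since the matrix $B$ in Theorem \ref{key} is arbitrary, we can absorb into it the rows that contain a large entry. Their effect is then computed with the following stability lemma. Put $f_v(t)=t/(v+t)$.

\begin{lemma}\label{compact}
The limit $\theta_c(E)$ exists and is jointly continuous in $c>0$ and $E\ge0$. Suppose that probability measures $H_k$ converge weakly to $H$, that $z_k\to E$ and $\Im v_k<0$, and that
$$z_k=v_k\Big(\int f_{v_k}dH_k-c+o(1)\Big),\qquad\limsup_k\int|f_{v_k}|^2dH_k\le c.$$
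Then $v_k$ has a finite limit $v$, and $\int f_{v_k}dH_k\to\int f_v\,dH=c\,\theta_c(E)$.
\end{lemma}
\begin{proof}
Along a subsequence, $v_k\to v\in\mathbb C\cup\{\infty\}$. Couple $t_k\sim H_k$ and $t\sim H$ so that $t_k\to t$ almost surely. As $H$ has no atoms, $f_{v_k}(t_k)\to f_v(t)$ almost surely, where $f_\infty=0$. The sequence is bounded in $L^2$, so it also converges in $L^1$. If $v=\infty$, then $|z_k|\to\infty$, which is impossible. Therefore
$$E=v\Big(\int f_v\,dH-c\Big),\qquad\int|f_v|^2dH\le c,\qquad\Im v\le0.$$
Suppose that $v'\ne v$ also satisfies these relations. Since $vf_v-v'f_{v'}=(v-v')f_vf_{v'}$, subtraction gives $\int f_vf_{v'}dH=c$. Hence $\int|f_v-\overline{f_{v'}}|^2dH\le0$ and $v=\overline{v'}$. Both numbers are then real and equal, a contradiction. So the whole sequence converges, to a limit determined by $(c,E)$.

Now take any $c_k\to c$ and $z_k\to E$ with $z_k\in\mathbb C^+$, and put $H_k=H$ and $v_k=1/(c_km_{c_k}(z_k))$. The second equation in (\ref{SB}) and its imaginary part give the hypotheses, and $\int f_{v_k}dH=c_k(1+z_km_{c_k}(z_k))$. This proves the existence and the joint continuity of $\theta_c(E)$, and identifies the limit.
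\end{proof}

In particular, $F_c$ has the density $\Im\theta_c(x)/(\pi x)$ on $(0,\infty)$, and $\theta_c(0)=\min(1,1/c)$. To the right of the support, $\theta_c(x)=-\int u^2(x^2-u^2)^{-1}dF_c(u)<0$, and there $D=-|\theta_c|^{\alpha/2}$. So $D$ is continuous, vanishes at $0$ and at infinity, and is not identically zero.

We now prove Theorem \ref{edge}. Put $\beta=\alpha/2$ and $p=p_T$. Then $p\to0$, while $np$ grows at least like a positive power of $n$. Fix $\vartheta\in(0,1)$. The constants $C$ below do not depend on $\vartheta$, but the symbols $O$ and $o$ may.

\emph{Step 1: light and heavy rows.} Call a row of $\bX$ \emph{light} if all its entries have modulus at most $\vartheta$. Call it \emph{heavy} if exactly one entry has modulus larger than $\vartheta$, and that modulus is at most $1/\vartheta$. A row is heavy with probability $(\vartheta^{-\alpha}-\vartheta^\alpha+o(1))p$, and is of neither type with probability $(\vartheta^\alpha+o(1))p$.

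Let $a$ and $\sigma^2$ be the mean and variance of $\ep$ given $|\ep|\le\vartheta\sqrt n$. By Karamata's theorem, for large $n$,
\begin{equation}\label{karamata}
1-\sigma^2\sim p\int_{\vartheta^2}^\infty\beta\xi^{-\beta}d\xi,\qquad\rE\big(|\ep-a|^4\bigm||\ep|\le\vartheta\sqrt n\big)\le C\vartheta^{4-\alpha}np.
\end{equation}
Replace each row of neither type by an independent light row, subtract $a/\sqrt n$ from every entry, and divide by $\sigma$. Call the result $\widetilde{\bX}$, and let $\widetilde F$ be the ESD of $\widetilde{\bX}\bC\widetilde{\bX}^*$. Let $V$ consist of its $\ell$ heavy rows. By Chernoff's bound and the rank inequality, almost surely for large $N$,
\begin{equation}\label{reduce}
\sup_x|F^{\bM_N}(x)-\widetilde F(x/\sigma^2)|\le3\vartheta^\alpha p,\qquad\ell\sim(\vartheta^{-\alpha}-\vartheta^\alpha)Np.
\end{equation}
Given the types, the rows are independent, and the light rows have i.i.d.\ centered entries of variance $1/n$.

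\emph{Step 2: the heavy rows.} Let $\Gamma$ be the diagonal matrix of the squared moduli of the $\ell$ large entries. Its norm is bounded. By Hoeffding's inequality, its ESD converges almost surely to the probability measure $\Pi$ proportional to $\beta\xi^{-\beta-1}d\xi$ on $[\vartheta^2,\vartheta^{-2}]$.

Call a sequence of $\ell\times\ell$ matrices \emph{negligible} if, for every $\epsilon>0$, only $o(\ell)$ singular values exceed $\epsilon$. This property is preserved by sums and by multiplication with bounded matrices. We claim that, almost surely,
\begin{gather}
V\chi(\bC)V^*-\Big(\int\chi\,dH\Big)(I+\Gamma)\quad\text{is negligible for every polynomial }\chi,\label{poly}\\
\|Vf(\bC)V^*\|_1\le O(\ell)\int|f|\,dF^{\bC}\quad\text{for all functions $f$ simultaneously.}\label{L1}
\end{gather}

A heavy row $x^*$ has one bounded entry at a uniformly distributed position. Its other entries are independent, centered and bounded, with variance $1/n$ and fourth moment $o(1/n)$. Hence $\rE xx^*$ is an $O(1/n)$ multiple of $I$, and $\rE|x^*\bS^jx|^2=O(1/n)$ for fixed $j\ne0$. Also, the squared norm of the other entries tends to $1$ in $L^2$. It follows that $VV^*-I-\Gamma$, and $V\bS^jV^*$ for fixed $j\ne0$, have expected squared Frobenius norm $o(\ell)$.

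When one row changes, the number of singular values of these matrices above $\epsilon$ changes by at most $2$. By the bounded differences inequality they are therefore almost surely negligible. Up to a matrix of bounded rank, $\chi(\bC)$ is a fixed Laurent polynomial in $\bS$ with constant term $\int\chi\,dH$. This proves (\ref{poly}).

The Fourier vectors $\phi_j$ diagonalize $\bC$. Each $n\|V\phi_j\|^2$ is a sum of $\ell$ i.i.d.\ variables whose moments of every order are $O(1)$, by Rosenthal's inequality. It thus exceeds its mean by $\ell$ with probability $O(\ell^{-q})$, for every $q$. So almost surely $\max_j\|V\phi_j\|^2=O(\ell/n)$, which proves (\ref{L1}).

\emph{Step 3: the effect of the heavy rows.} For $E>0$ let $B=-E\bC^{-1}$ and $B'=B+V^*V$. Call $E$ \emph{admissible} if $B'$ is invertible and (\ref{inertia2}) holds. This excludes at most countably many values. For $0\le r\le1$ put
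$$\mu_r=(1-r)F^B+rF^{B'},\qquad y_r=(N-r\ell)/n,\qquad G_r=G_{y_r,\mu_r}.$$
Fix a realization with the almost sure properties above. We show that, for admissible $E=E_N\to E_0\in[0,\infty)$,
\begin{equation}\label{shift}
\frac n\ell\big(G_1(0)-G_0(0)\big)\to-\frac1\pi\int\arg(1+\theta\xi)\,d\Pi(\xi),\qquad\theta=\theta_c(E_0).
\end{equation}

Let $s,w,g$ be the quantities of Lemma \ref{det} for $G_r$ at $z=i\eta$. By part (iii) of that lemma, we can choose $\eta=\eta_N$ so small that $\eta\le|g|/n$ for all $r$, and
$$\Big|G_j(0)+\frac1\pi\int\arg(x-i\eta)\,dG_j\Big|\le\frac1n,\qquad j=0,1.$$
Let $\zeta_1,\dots,\zeta_\ell$ be the eigenvalues of $Z=I+V(B-w)^{-1}V^*$. By Lemma \ref{det}(ii) and Lemma \ref{phase},
\begin{equation}\label{deriv}
\frac n\ell\,\frac d{dr}\int\arg(x-i\eta)\,dG_r=\frac1\ell\sum_j\arg\zeta_j-\arg(1+s).
\end{equation}
The right side is bounded by $\pi$. It therefore suffices to show that, for each fixed $r<1$, it tends to $\int\arg(1+\theta\xi)\,d\Pi$.

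Let $v=E/w$, so that $\Im v<0$. Let $H_r$ be the image of $\mu_r$ under $x\mapsto-E/x$. Then $H_0=F^{\bC}$, and $H_r\to H$ weakly because $\|\mu_r-\mu_0\|\le\ell/n\to0$. From $w=i\eta-y_rg$ and $gs=1-g$ we get $-w/g\to c$ and
$$\int f_v\,dH_r=-ws=w+y_r-i\eta/g=w+c+o(1).$$
By Lemma \ref{det}(i),
$$\int|f_v|^2dH_r=|w|^2\int\frac{d\mu_r}{|x-w|^2}<\frac{|w|^2}{y_r|g|^2}\to c.$$
Since $E=vw$, Lemma \ref{compact} applies. Thus $v$ tends to a limit $v_0$ with $\int f_{v_0}dH=c\theta$. Moreover $gs\to\theta$ and $g\to1-\theta$.

As $(1-r)F^{\bC}\le H_r$ in the sense of measures, $f_v$ is also bounded in $L^2(F^{\bC})$. The coupling in the proof of Lemma \ref{compact} gives $\int|f_v-\chi|\,dF^{\bC}\to\int|f_{v_0}-\chi|\,dH$ for every polynomial $\chi$. The limit can be made arbitrarily small by the choice of $\chi$. By (\ref{poly}) and (\ref{L1}), $Vf_v(\bC)V^*-c\theta(I+\Gamma)$ is then negligible. Since $(B-w)^{-1}=-f_v(\bC)/w$, we conclude that $gZ-(I+\theta\Gamma)$ is negligible.

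Pass to a subsequence on which $\arg(1+s)\to\varphi\in[0,\pi]$. The matrices $|g|Z$ and $e^{i\varphi}(I+\theta\Gamma)$ then differ by a negligible sequence. Both have non-negative imaginary part, because $e^{i\varphi}(1+\theta\xi)=\lim|g|(1+s+s\xi)$ for $\xi\ge0$. At any point of the lower half-plane their resolvents are therefore bounded, and the normalized traces of these resolvents have the same limit.

For $\Im\zeta\ge0$, let $P_\zeta$ be the Cauchy law with center $\Re\zeta$ and scale $\Im\zeta$, which is a point mass if $\zeta$ is real. Its Stieltjes transform at a point $z$ of the lower half-plane is $1/(\zeta-z)$. Also $\pi P_\zeta((-\infty,0))=\arg\zeta$ for $\zeta\ne0$. The preceding paragraph shows that
$$\frac1\ell\sum_jP_{|g|\zeta_j}\to\int P_{e^{i\varphi}(1+\theta\xi)}\,d\Pi(\xi)\quad\text{weakly}.$$
The limit has no atom at $0$, since $\Pi$ is continuous. So (\ref{deriv}) tends to
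$$\int\big[\arg\big(e^{i\varphi}(1+\theta\xi)\big)-\varphi\big]\,d\Pi(\xi),$$
with all arguments in $[0,\pi]$. The integrand equals $\arg(1+\theta\xi)$ unless $\varphi=\arg(1+\theta\xi)=\pi$. That case cannot occur, because $\theta<0$ implies $g\to1-\theta>0$ and hence $\varphi=0$. The limit is thus the same for all subsequences, and (\ref{shift}) is proved.

\emph{Step 4: conclusion.} Fix $x_0>0$ and put
$$I_\vartheta(E)=\frac1\pi\int_{\vartheta^2}^{\vartheta^{-2}}\arg(1+\theta_c(E)\xi)\,\beta\xi^{-\beta-1}d\xi.$$
This function is continuous. By (\ref{reduce}) and (\ref{shift}), the quantity
$$\delta_N=\sup\big\{|(n/N)(G_1(0)-G_0(0))+pI_\vartheta(E)|:\ E\le2x_0\text{ admissible}\big\}$$
is almost surely $o(p)$. It depends only on $V$.

Condition on the types and on $V$, and apply Theorem \ref{key} to $B'$ and the light rows. By (\ref{karamata}) we may take $K=C\vartheta^{4-\alpha}np$. Together with (\ref{inertia}), (\ref{inertia2}) and Lemma \ref{compare}, this gives
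$$|\widetilde F(E)-F_{c_N}(E)+pI_\vartheta(E)|\le C\vartheta^{4-\alpha}p+\delta_N$$
for each admissible $E\le2x_0$, except with conditional probability $4e^{-K/C}$. Now argue as in Lemma \ref{grid}, with finitely many grid points added so that $I_\vartheta$ oscillates by at most $\vartheta^{4-\alpha}$ between neighbors. The failure probabilities are summable. So almost surely, for large $N$, the bound holds throughout $[0,2x_0)$ with a larger $C$.

By Lemma \ref{compact}, uniformly for $0\le x\le x_0$,
$$F_{c_N}(x/\sigma^2)-F_{c_N}(x)=\int_x^{x/\sigma^2}\frac{\Im\theta_{c_N}(u)}{\pi u}\,du=(1-\sigma^2)\Big(\frac{\Im\theta_c(x)}\pi+o(1)\Big).$$
Combining this with (\ref{karamata}) and (\ref{reduce}), we have almost surely
$$\limsup_N\sup_{0\le x\le x_0}\Big|\frac{F^{\bM_N}(x)-F_{c_N}(x)}p+I_\vartheta(x)-\frac{\Im\theta_c(x)}\pi\int_{\vartheta^2}^\infty\beta\xi^{-\beta}d\xi\Big|\le C(\vartheta^{4-\alpha}+\vartheta^\alpha).$$
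Let $\vartheta\downarrow0$ along a sequence. The last two terms inside the modulus converge, uniformly in $x$, to
$$\frac1\pi\,\Im\int_0^\infty\big[\Log(1+\theta\xi)-\theta\xi\big]\beta\xi^{-\beta-1}d\xi=\frac{\Im(\theta^\beta)}{\sin\pi\beta}=-D(x),\qquad\theta=\theta_c(x).$$
Indeed, for $\theta>0$ an integration by parts turns the integral into
$$-\theta^2\int_0^\infty\frac{\xi^{1-\beta}}{1+\theta\xi}\,d\xi=\frac{\pi\theta^\beta}{\sin\pi\beta},$$
and the formula extends to $\Im\theta\ge0$ by analyticity and continuity.

This proves the uniform convergence on $[0,x_0]$. If $x_0$ is large and $x>x_0$, then $F_{c_N}(x)=1$ and $0\le1-F^{\bM_N}(x)\le1-F^{\bM_N}(x_0)$. Since $D$ vanishes at infinity, the convergence is uniform on $[0,\infty)$. The matrix $-\bC$ has every property of $\bC$ that we used, so the same conclusion holds for $-\bM_N$. As $F_{c_N}$ is symmetric and $D$ is odd and continuous, this covers $x<0$ and proves Theorem \ref{edge}. \qed

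\end{document}
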